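# A Computational Threshold for Tuning Gaussian-Tailed Priors by Predictive Risk under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar, Mukherjee and Yano (2026) choose the prior of a Bayes predictive density in a linear mixed model by minimizing an estimate of its Kullback–Leibler risk. Their regret bound is a negative power of the number of units $n$. We determine when such a rate can be reached at polynomial cost, uniformly over convex classes of priors, if the chosen prior must belong to the class. We assume known fixed effects and noise variance, a regular design with few replicated units, and true and candidate densities within constant factors of $N(0,\nu_0)$ and $N(0,\nu)$.

The answer depends on one explicit index $\Gamma$ of the two variances and the past and future covariates. If $\Gamma<1$, the limiting risk is convex once finitely many moments are fixed, and their rate is attained for this risk in polynomial time. If $\Gamma>1$, the best regret at polynomial cost is $\exp\{-\Theta(\sqrt{\log n})\}$, and their rate costs $n^{\Theta(\log n)}$. The lower bound holds for classes of Gaussian scale mixtures, even when the true distribution is known. It is unconditional when cost counts convex programs solved over the class. For running time it assumes the nonuniform exponential time hypothesis. A shift in the future covariates alone can move a problem across the threshold.

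## 1 Introduction

We consider empirical Bayes (EB) predictive density estimation in linear mixed models (LMMs) with many units and few replicates. Sarkar, Mukherjee and Yano (2026), henceforth SMY, estimate the predictive Kullback–Leibler (KL) risk of every prior in a class $\mathcal G$ and select the minimizer. Suppose that a fraction $n^{-q}$ of the units is replicated, the nuisance parameters are known, and the random effects have Gaussian tails. Their Corollary 1 then states a regret of order $n^{-(1-q)/2}$, up to logarithms, relative to the best member of $\mathcal G$. Unlike the likelihood, their criterion takes the future covariates into account, which matters when $\mathcal G$ is misspecified.

This guarantee concerns a global minimizer. Over a convex class, maximizing the likelihood is a convex program (Koenker and Mizera, 2014), and its computation is well studied (Polyanskiy and Sellke, 2025; Zhang, 2026). The predictive risk is instead a *difference* of two expected log-likelihoods. We ask how far the guarantee can be strengthened to cover procedures of polynomial cost.

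### 1.1 Predictive Set-up

For units $i=1,\dots,n$, the past observations and one future observation follow
$$
y_{ik}=x_{ik}'\beta+u_{ik}\gamma_i+\sigma\epsilon_{ik}\quad(k\le K_i),\qquad 
\tilde y_i=\tilde x_i'\beta+v_i\gamma_i+\sigma\tilde\epsilon_i .
$$
The errors are independent standard normals. The $\gamma_i$ are i.i.d. from a density $g_0$, independently of the errors and the design. We take $(\beta,\sigma)$ as known, as in the risk simulations of SMY. Put
$$
u_i^2=\sum_k u_{ik}^2,\qquad s_i=\frac{\sigma^2}{u_i^2},\qquad w_i=\frac{\sigma^2}{u_i^2+v_i^2}.
$$
The sufficient statistic for $\gamma_i$ is $X_i\sim N(\gamma_i,s_i)$ before $\tilde y_i$ is seen, and $W_i\sim N(\gamma_i,w_i)$ afterwards.

Let $\phi_t$ be the $N(0,t)$ density. By the identity of George, Liang and Xu (2006), the Bayes predictive density under a prior $g$ has average KL risk
$$
\mathcal R_n(g)=\frac1n\sum_{i=1}^n\Big\{\tfrac12\log\frac{s_i}{w_i}+\mathbb E_{\gamma_i}\log (g*\phi_{s_i})(X_i)-\mathbb E_{\gamma_i}\log (g*\phi_{w_i})(W_i)\Big\}. \tag{1}
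$$

### 1.2 Empirical Bayes Selection and Its Cost

A *selector* takes the data and a convex class $\mathcal G$ and returns some $\hat g\in\mathcal G$. It may be randomized, and it need not estimate the risk. We measure its cost in two ways.

*Convex programs.* The selector has unlimited computing power but learns about $\mathcal G$ only through queries. It submits a convex function of the prior and receives one of its minimizers over $\mathcal G$. A likelihood fit, a projection or a linear minimization each counts as one query.

*Running time.* The class is the convex hull of a list of finite mixtures of centered normals. The weights and variances are rational, and the list occupies at most $n$ bits. We call such a class *listed*. The selector returns mixing weights on the list.

### 1.3 Our Contributions

All statements are made under Assumptions B1–B3 of Section 2.

(a) EB tuning of predictive densities is developed by Xu and Zhou (2011), George, Mukherjee and Yano (2021) and SMY. Ghosh et al. (2025) study the analogue for point estimation. The guarantees in these works are statistical. We know of no earlier computational lower bound for tuning a prior by predictive risk. We show that its curvature changes abruptly at $\Gamma=1$ (Theorem 1). Below this value, finitely many moments account for all nonconvexity. Above it, there are arbitrarily many concave directions, with controlled curvature.

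(b) For $\Gamma<1$, we attain the rate of SMY for the limiting risk in polynomial time, over every listed class and with no dependence on its dimension (Theorem 2).

(c) For $\Gamma>1$, cost $T$ leaves a worst-case regret of at least $\exp(-C\sqrt{\log T})$. This holds unconditionally for convex programs (Theorem 3) and, under the nonuniform exponential time hypothesis, for running times up to $n^{c\log n}$ (Theorem 4). Theorem 2 matches the bound up to the constant in the exponent.

(d) The new mathematics is Theorem 1. The optimization arguments that exploit it adapt known ideas. Gridding the nonconvex directions is due to Vavasis (1992). Hiding a spherical cap is classical (Nemirovski and Yudin, 1983; Brieden et al., 2001). Our reduction groups variables as in Pătraşcu and Williams (2010) and encodes choices on circles as in Knauer, König and Werner (2015). Ari and Hildebrand (2026) give related hardness results for quadratic programs. Perturbations of a Gaussian prior are used for statistical lower bounds by Polyanskiy and Wu (2021).

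### 1.4 Organization of the paper

Section 2 defines $\Gamma$, describes the curvature of the risk and constructs a selector. Section 3 gives the upper and lower bounds. Section 4 evaluates the threshold in several designs, and Section 5 discusses its scope. The Appendix contains the proofs.

## 2 Curvature of the Predictive Risk

Fix $B\ge3$ and rational $\nu,\nu_0>0$. Let $\mathcal B(\nu)$ be the set of densities $g$ with $B^{-1}\le g/\phi_\nu\le B$.

**B1.** The true density $g_0$ lies in $\mathcal B(\nu_0)$. Candidate classes are compact convex subsets of $\mathcal B(\nu)$ of finite affine dimension.

**B2.** For some $t_0>0$ and $q\in(0,1)$, there are $m\asymp n^{1-q}$ *donor* units with $s_i\le t_0$. For the other units, the pairs $(s_i,w_i)$ are i.i.d. from a law $\Lambda$ with compact support in $\{t_0\le w<s\}$.

**B3.** Under $\Lambda$, the signed measure $\mu=\mathrm{law}(w)-\mathrm{law}(s)$ either has finite support or has a density with finitely many sign changes.

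For suitable $B$, Assumption B1 covers scale mixtures on a fixed variance grid whose largest variance has weight bounded below. Donors are the units that the sample-reuse scheme of SMY draws on. When covariates are bounded away from zero and infinity, a fixed number of replicates makes a unit a donor. Constants $c,C$ may depend on the quantities fixed in B1–B3, but not on $g_0$, $\mathcal G$ or $n$.

Let $R(g)$ be the expectation of a non-donor summand in (1). This is the limiting risk, and we define
$$
\mathrm{Reg}(\hat g)=R(\hat g)-\min_{g\in\mathcal G}R(g).
$$
The next lemma transfers our bounds to the finite-sample risk (1).

**Lemma 1.** *Under B1–B2, for a class of dimension at most $d\ge1$, the regrets computed from $\mathcal R_n$ and from $R$ differ by $O_p(n^{-q}+\sqrt{d\log n/n})$, uniformly in the selected prior and with constants independent of the class.*

Write $\mu=\mu_+-\mu_-$ for the Jordan decomposition, and $S_\pm$ for the supports of $\mu_\pm$. By B2, both supports are nonempty and $\min S_+<\min S_-$. Put
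$$
s_*=\min S_-,\qquad w_*=\sup\{t\in S_+:t<s_*\},
$$
and define
$$
\Gamma(s,w)=2(\nu-\nu_0)\Big(\frac1{\nu+s}+\frac1{\nu+w}\Big),\qquad \Gamma=\Gamma(s_*,w_*). \tag{2}
$$
If all non-donors share one pair $(s,w)$, then $\Gamma=\Gamma(s,w)$.

Let $H_j$ be the Hermite polynomials orthonormal under $N(0,1)$. For a signed density $\psi$, let $\Pi_J\psi$ be the vector of moments $\int H_j(\gamma/\sqrt\nu)\psi(\gamma)\,d\gamma$, $1\le j\le J$. For an integer $M\ge1$, set
$$
\nu^{(j)}=\frac{\nu}{1+j/(16M)}\quad(0\le j\le M),\qquad 
\bar g=\frac12\phi_\nu+\frac1{2M}\sum_{j=1}^M\phi_{\nu^{(j)}}. \tag{3}
$$
For a signed mixture $\psi$ on this grid, $|\psi|_1$ is the sum of its absolute weights.

**Theorem 1.** *Assume B1–B3.*

*(a) If $\Gamma<1$, there are constants $J$ and $A$ such that $R(g)+A\|\Pi_Jg\|^2$ is convex on $\mathcal B(\nu)$. In particular, $R$ is convex on the priors in $\mathcal B(\nu)$ that have any given first $J$ moments.*

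*(b) If $\Gamma>1$, there is a constant $C_1$ with the following property. For every $D\ge1$ there are $M\le C_1D$ and an injective linear map $z=(z_+,z_-)\mapsto\psi(z)$, from $\mathbb R^D\times\mathbb R^D$ to signed mixtures of mass zero on the grid (3), with $|\psi(z)|_1\le e^{C_1D}\|z\|$. Whenever $\|z\|\le e^{-2C_1D}$, the density $\bar g+\psi(z)$ is a scale mixture in $\mathcal B(\nu)$, and*
$$
\Big|R(\bar g+\psi(z))-R(\bar g)-\big(\|z_+\|^2-\|z_-\|^2\big)\Big|\le e^{C_1D}\|z\|^3. \tag{4}
$$

Taking $D>J$ shows that the conclusion of (a) fails for every $J$ when $\Gamma>1$. The exponential scale in (b) determines the rates below: about $\log(1/\varepsilon)$ concave directions matter at accuracy $\varepsilon$.

### 2.1 A selector based on moments

Put $p_t=g_0*\phi_t$ and $P_t\psi=(\psi*\phi_t)/\phi_{\nu+t}$. Then (1) gives
$$
R(g)-R(\phi_\nu)=-\iint p_t(x)\log P_tg(x)\,dx\,\mu(dt). \tag{5}
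$$
Let $\hat R$ be the right side with $\mu$ replaced by its empirical version and $p_t$ by a Hermite series estimate from the donors, given in Section 6.3.

Given $J$, $A$ and $\varepsilon$, take a grid of mesh $\sqrt{\varepsilon/J}$ in the ball of radius $B+1$ in $\mathbb R^J$. For each grid point $\theta$, apply $n\lceil\log n\rceil$ Frank–Wolfe steps (Jaggi, 2013) to
$$
\hat R(g)+A\|\Pi_Jg-\theta\|^2 .
$$
Each step moves $g$ a fraction $1/n$ of the way toward a minimizer over $\mathcal G$ of the linearized objective. Among the end points, return the one with the smallest $\hat R$. This selector uses the constants in B1–B3, but not $g_0$.

## 3 Theory

**Theorem 2.** *Assume B1–B3. With suitable $J$, $A$ and $\varepsilon$, the selector of Section 2.1 has the following properties, uniformly over $g_0$ and listed classes.*

*(a) If $\Gamma<1$, it runs in time $n^C$, and $\mathbb E\,\mathrm{Reg}(\hat g)\le C\sqrt{\log n/m}$.*

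*(b) For any $\Gamma$ and any $\varepsilon\in[1/n,1/2]$, it runs in time $n^C\exp\{C\log^2(1/\varepsilon)\}$, and*
$$
\mathbb E\,\mathrm{Reg}(\hat g)\le C\big(\varepsilon+\sqrt{\log n/m}\big).
$$

*For arbitrary classes as in B1, the same statements hold with the number of convex programs in place of time.*

The factor $\exp\{C\log^2(1/\varepsilon)\}$ is unavoidable above the threshold.

**Theorem 3.** *Assume B1–B3 and $\Gamma>1$. There is a constant $C$ such that the following holds for all integers $T\ge3$ and $1\le d\le\sqrt{\log T}$. For every selector that solves at most $T$ convex programs, even one that knows $g_0$, there are a convex class of scale mixtures of dimension $d+1$ and a valid rule for answering queries such that*
$$
\mathbb P\{\mathrm{Reg}(\hat g)\ge T^{-C/d}\}\ge1/2 .
$$

For running time we use the nonuniform exponential time hypothesis. By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), it can be stated in terms of clauses.

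**ETH.** There is $c_0>0$ such that, for infinitely many $N$, no Boolean circuit of size $2^{c_0N}$ decides satisfiability of all 3-CNF formulas with $N$ clauses.

A selector has *size* $T_n$ if it is computed by randomized circuits with $T_n$ gates. The circuits read the list and finitely many bits of the data, and they may depend on $g_0$. An algorithm yields circuits of size polynomial in its running time.

**Theorem 4.** *Assume B1–B3, $\Gamma>1$ and ETH. There is a constant $C$, depending also on $c_0$, with the following property. Let the integers $T_n,d_n$ satisfy, for all large $n$,*
$$
n\le T_n\le T_{n+1}\le T_n^2,\qquad 1\le d_n\le\sqrt{\log T_n},\qquad T_n^{C/d_n}\le n .
$$
*For every selector of size $T_n$ and infinitely many $n$, some listed class of dimension at most $5d_n$ has*
$$
\mathbb P\{\mathrm{Reg}(\hat g)\ge T_n^{-C/d_n}\}\ge1/2 .
$$

Taking $d=\lfloor\sqrt{\log T}\rfloor$ in the lower bounds and $\varepsilon=\exp(-c\sqrt{\log T})$ in Theorem 2(b) gives the following.

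**Corollary 1.** *Assume B1–B3 and $\Gamma>1$. Measure cost by convex programs, or assume ETH and measure it by running time. Lower bounds are understood along infinitely many $n$.*

*(i) For every sufficiently large fixed $b$, the best worst-case expected regret at cost $n^b$ lies between $\exp(-C\sqrt{b\log n})$ and $\exp(-c\sqrt{b\log n})$.*

*(ii) For every $\alpha\in(0,(1-q)/2)$, the cost of achieving worst-case expected regret $O(n^{-\alpha})$ is $n^{\Theta(\log n)}$.*

The obstruction already appears in fixed dimension. At cost $n^b$, a fixed $d\ge Cb$ forces regret $n^{-Cb/d}$. The hard classes consist of scale mixtures with variances in $[16\nu/17,\nu]$, and their $L^1$ entropy is at most $5d\log(1/\varepsilon)$. They therefore satisfy Assumptions A5 and A8 of SMY with constants free of $n$. Under the hypotheses of Corollary 1, no selector of polynomial cost has a regret exponent that, like theirs, is independent of the entropy constant. By Lemma 1, this is also true for the risk (1).

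### 3.1 Proof Overview

By (5), each future variance contributes positive curvature and each past variance contributes negative curvature. Because the past is noisier, one might expect its contribution to be the smaller. However, smoothing is done by the posterior of the candidate prior, while errors are weighted by the true marginal. The operator that carries a future perturbation to the corresponding past one is Hilbert–Schmidt exactly when $\Gamma(s,w)<1$. Its compactness gives Theorem 1(a).

For Theorem 1(b), we perturb the prior by oscillations placed far in its tails. Added noise damps the oscillations, but it also lets the data reach the tails. These two effects make the curvature peak at one noise level, which we choose through the ratio of frequency to location. When $\Gamma>1$, the peak can be placed where the past dominates. Polynomial approximation then turns the perturbations into scale mixtures.

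## 4 Illustrative Designs

**Case A.** Let $g_0=0.7N(0,1/4)+0.3N(0,1)$, the distribution simulated by SMY, so that $\nu_0=1$ and $B=4$ are admissible. Take $\sigma=1$ and $\nu=3/2$, and give all non-donors the covariates $u_i=1$ and $v_i=v$. Then
$$
\Gamma=\frac25+\frac1{3/2+1/(1+v^2)} .
$$
Theorem 2(a) applies when $0<v^2<5$, and the lower bounds apply when $v^2>5$. Only the future covariate differs between the two regimes.

**Case B.** Suppose the covariates are continuous and $s_*=w_*$. Then $\Gamma>1$ exactly when $(\nu_0+s_*)/(\nu+s_*)<3/4$.

**Case C.** For every design satisfying B2–B3, we have $\Gamma<1$ if $\nu\le\nu_0$, and $\Gamma>1$ if $3\nu>4\nu_0+s_*$. A sufficiently wide tail component always puts the problem above the threshold.

**Case D.** Hard classes can be almost correctly specified. Let $\Gamma>1$, let $g_0$ be a scale mixture with rational parameters, and fix a small rational $\alpha>0$. The proof of Theorem 1(b) uses only that the center lies in $\mathcal B(\nu)$ with room to spare and has grid weights at least $c/M$. After enlarging $B$, it applies to the center $(1-\alpha)g_0+\alpha\bar g$, with constants depending on $\alpha$. Every resulting candidate satisfies $g\ge(1-\alpha)g_0$, so
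$$
R(g)-R(g_0)=\int \mathrm{KL}(p_t\,\|\,g*\phi_t)\,\mu(dt)\le-\log(1-\alpha).
$$

## 5 Discussion

Above the threshold, neither more replicates nor a better risk estimate can restore a polynomial rate at polynomial cost, because the lower bounds allow $g_0$ to be known.

The lower bounds are worst-case statements over convex classes, and the hard class varies with $n$. They do not show that the *unconstrained* simplex of weights on a variance grid is hard. They also require $\hat g\in\mathcal G$, as in the procedure of SMY, and do not apply to predictors that may leave the class.

We have not settled the boundary $\Gamma=1$, where we prove only Theorem 2(b). Priors with non-Gaussian tails, such as spike-and-slab priors with Laplace slabs, fall outside B1 and remain to be studied.

## 6 Appendix

Put $\Delta=\nu-\nu_0$, $r_t=1/(\nu+t)$ and $\tau_t=\nu-\nu^2r_t$. Let $Z$ be standard normal. If $\psi=h\phi_\nu$, then
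$$
P_t\psi(x)=\mathbb E\,h(\nu r_tx+\sqrt{\tau_t}\,Z), \tag{6}
$$
which is the posterior mean of $h$ under the prior $\phi_\nu$. Define
$$
\mathcal E_t(\psi)=\int(P_t\psi)^2\phi_{\nu_0+t},\qquad \mathcal E_\pm(\psi)=\int\mathcal E_t(\psi)\,\mu_\pm(dt).
$$
For bounded $h$, the second derivative of (5) at $g$ in direction $\psi$ is
$$
Q_g(\psi)=\iint p_t\,(P_t\psi/P_tg)^2\,dx\,\mu(dt).
$$
Both $P_tg$ and $p_t/\phi_{\nu_0+t}$ lie in $[B^{-1},B]$. Hence
$$
B^{-3}\mathcal E_+-B^3\mathcal E_-\ \le\ Q_g\ \le\ B^3\mathcal E_+-B^{-3}\mathcal E_- . \tag{7}
$$

### 6.1 Proof of Theorem 1(a)

**Step 1: The operator from future to past.** For $w<s$, put $\rho=(\nu+w)/(\nu+s)$ and $a=(\nu+w)(1-\rho)$. The tower property gives $P_s\psi=T_{s,w}P_w\psi$, where
$$
T_{s,w}F(x)=\mathbb E\,F(\rho x+\sqrt a\,Z).
$$
Regard $T_{s,w}$ as an operator from $L^2(\phi_{\nu_0+w})$ to $L^2(\phi_{\nu_0+s})$. Its squared Hilbert–Schmidt norm is
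$$
\iint\phi_a(y-\rho x)^2\,\frac{\phi_{\nu_0+s}(x)}{\phi_{\nu_0+w}(y)}\,dx\,dy
=\frac1{\sqrt{4\pi a}}\int\frac{\phi_{a/2+\rho^2(\nu_0+s)}(y)}{\phi_{\nu_0+w}(y)}\,dy .
$$
The difference between the two variances in the last integral is
$$
\nu_0+w-\frac a2-\rho^2(\nu_0+s)=\frac a2-\Delta(1-\rho^2)=\frac a2\,\{1-\Gamma(s,w)\}.
$$
So the norm is finite exactly when $\Gamma(s,w)<1$, and it is continuous in $(s,w)$ on that region.

**Step 2: An intermediate variance.** Choose $w_1\in S_+$ below $s_*$ and close to $w_*$. Then choose $t_1\in(w_1,s_*)$ close to $s_*$, and a small compact neighborhood $I\subset(0,t_1)$ of $w_1$. We have $\mu_+(I)>0$, and we can arrange that
$$
\Gamma(t_1,w)<1\quad(w\in I),\qquad \Gamma(s,t_1)<1\quad(s\in S_-).
$$
This is automatic if $\Delta\le0$. If $\Delta>0$, it follows because $\Gamma(\cdot,\cdot)$ is continuous and decreasing in both arguments.

Let $\mathcal H=L^2(\phi_{\nu_0+t_1})$ and $F=P_{t_1}\psi$. Step 1 gives
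$$
\|F\|_{\mathcal H}^2\le C_2\,\mathcal E_+(\psi),\qquad \mathcal E_-(\psi)=\|\mathbf TF\|^2 . \tag{8}
$$
Here $\mathbf TF(s,x)=T_{s,t_1}F(x)$ defines a Hilbert–Schmidt, hence compact, operator from $\mathcal H$ to $L^2(\phi_{\nu_0+s}(x)\,dx\,\mu_-(ds))$.

**Step 3: Moments.** Our choice of $t_1$ implies $2\Delta r_{t_1}<1$. Thus $\phi_{\nu+t_1}^2/\phi_{\nu_0+t_1}$ is a multiple of a normal density. By Cauchy–Schwarz, the functionals $L_j(F)=\int x^jF\phi_{\nu+t_1}$, $j\ge0$, are bounded on $\mathcal H$, and $F\phi_{\nu+t_1}$ has all exponential moments. Consequently, $F=0$ if every $L_j(F)$ vanishes.

For each $\delta>0$ there is a $J$ such that
$$
\|\mathbf TF\|^2\le\delta\|F\|_{\mathcal H}^2+J\sum_{j\le J}L_j(F)^2\qquad(F\in\mathcal H). \tag{9}
$$
Otherwise, for every $J$, some unit vector $F_J$ violates (9). Then $L_j(F_J)\to0$ for each $j$, so $F_J\to0$ weakly. Compactness gives $\mathbf TF_J\to0$, contradicting $\|\mathbf TF_J\|^2>\delta$.

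Now $L_j(P_{t_1}\psi)$ is the $j$th moment of $\psi*\phi_{t_1}$. If $\psi$ has mass zero and $j\le J$, it is a linear function of $\Pi_J\psi$. Take $\delta=1/(C_2B^6)$. Combining (7)–(9) gives, for some $A$,
$$
Q_g(\psi)\ge-2A\|\Pi_J\psi\|^2 \tag{10}
$$
for all $g\in\mathcal B(\nu)$ and all differences $\psi$ of members of $\mathcal B(\nu)$. This proves (a). ∎

### 6.2 Proof of Theorem 1(b)

Here $\Delta>0$. All estimates are uniform over $t\in S_+\cup S_-$.

**Step 1: Perturbations that select a noise level.** Fix $r^*>1/(4\Delta)$. For a large integer $b$, put $a=b/\sqrt{4\Delta r^*-1}$. For $k\ge1$ and $\mathbf c\in\mathbb R^k$, define
$$
f(\gamma)=e^{\xi\gamma}\sum_{j=1}^kc_j\cos(\omega_j\gamma),\qquad \xi=a\sqrt k,\qquad \omega_j=\frac{bk+j}{\sqrt k},
$$
and $h_{\mathbf c}(\gamma)=f(\gamma)+f(-\gamma)$.

**Lemma 2.** *For all large $b$, all $k\ge1$ and all unit vectors $\mathbf c$,*
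$$
\frac1k\log\mathcal E_t(h_{\mathbf c}\phi_\nu)=e_b-2\Delta\nu^2a^2(r_t-r^*)^2+O(b).
$$
*Here $e_b$ does not depend on $(t,k,\mathbf c)$, and the implied constant does not depend on $(b,t,k,\mathbf c)$.*

*Proof.* Write $\tau=\tau_t$. If $X\sim N(0,\nu_0+t)$, then $Y=\nu r_tX$ is $N(0,\kappa)$ with $\kappa=\nu^2(r_t-\Delta r_t^2)$. This variance is bounded away from zero and infinity. By (6),
$$
P_t(f\phi_\nu)(X)=e^{\xi Y+\tau\xi^2/2}\,G(Y+\tau\xi),\qquad G(y)=\sum_jc_je^{-\tau\omega_j^2/2}\cos(\omega_jy).
$$
Exponential tilting gives
$$
\mathcal E_t(f\phi_\nu)=e^{(\tau+2\kappa)\xi^2}\;\mathbb E\,G\big(Y+(\tau+2\kappa)\xi\big)^2 .
$$
By Cauchy–Schwarz, $G^2\le ke^{-\tau b^2k}$. The function $G$ has period $2\pi\sqrt k$. By orthogonality, the integral of $G^2$ over any period is at least $\pi\sqrt k\,e^{-\tau(b+1)^2k}$. The density of $Y$ is at least $e^{-Ck}$ on $[-\pi\sqrt k,\pi\sqrt k]$. Therefore
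$$
\frac1k\log\mathcal E_t(f\phi_\nu)=(\tau+2\kappa)a^2-\tau b^2+O(b). \tag{11}
$$

The cross term between $f$ and its reflection is at most $ke^{\tau(a^2-b^2)k}$ in absolute value. Its ratio to $\mathcal E_t(f\phi_\nu)$ is at most $\exp\{k(-2\kappa a^2+O(b))\}$, which is below $1/2$ for large $b$. Hence $\mathcal E_t(h_{\mathbf c}\phi_\nu)/\mathcal E_t(f\phi_\nu)\in[1,3]$.

Finally, since $a^2+b^2=4\Delta r^*a^2$, the main term of (11) equals
$$
\nu(a^2-b^2)+2\Delta\nu^2a^2\{(r^*)^2-(r_t-r^*)^2\}. \qquad∎
$$

**Step 2: Choosing the level.** We claim that some $r^*>1/(4\Delta)$ is strictly closer to $\{r_t:t\in S_-\}$ than to $\{r_t:t\in S_+\}$. The condition $\Gamma>1$ says that $(r_{s_*}+r_{w_*})/2>1/(4\Delta)$.

If $s_*\notin S_+$, then $r_{s_*}<r_{w_*}$, and any $r^*$ slightly below their midpoint works.

If $s_*\in S_+$, then $\mu$ has a density. By B3, this density is nonpositive just to the right of $s_*$. Hence $w_*=s_*$, and there are points $s\in S_-\setminus S_+$ arbitrarily close to $s_*$. Take $r^*=r_s$ for such a point.

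With this $r^*$, there are $\delta_1<\delta_2$ such that $\mu_-\{|r_t-r^*|\le\delta_1\}>0$ and $|r_t-r^*|\ge\delta_2$ on $S_+$. By Lemma 2, the ratio $\mathcal E_-/\mathcal E_+$ at $h_{\mathbf c}\phi_\nu$ is at least $c\exp\{k(cb^2-Cb)\}$. Fix a sufficiently large $b$. Then, for every $k$ and every unit vector $\mathbf c$,
$$
\mathcal E_-(h_{\mathbf c}\phi_\nu)\ge64B^6\,\mathcal E_+(h_{\mathbf c}\phi_\nu),\qquad 
\mathcal E_-(h_{\mathbf c}\phi_\nu)\ge e^{-Ck}. \tag{12}
$$
Since $\min S_+<\min S_-$, a sufficiently large $r^*$ is strictly closer to $\{r_t:t\in S_+\}$. This gives a second family satisfying (12) with the signs exchanged.

**Step 3: Passing to scale mixtures.** Let $M=\ell k$, where the integer $\ell$ will be fixed below, and put
$$
\chi(\gamma)=1-\exp\{-\gamma^2/(32\nu M)\}.
$$
The function $h_{\mathbf c}$ is even and entire. Hence $h_{\mathbf c}=\Phi\circ\chi$, where
$$
\Phi(y)=h_{\mathbf c}\big(\{-32\nu M\log(1-y)\}^{1/2}\big)
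$$
is analytic in the unit disc. For unit $\mathbf c$ and complex $\gamma$, we have $|h_{\mathbf c}(\gamma)|\le2\sqrt k\,e^{(a+b+1)\sqrt k|\gamma|}$. So $|\Phi|\le U:=e^{C\sqrt\ell\,k}$ on $|y|\le1/2$, with $C$ independent of $\ell$.

By Cauchy's estimate, the $j$th Taylor coefficient of $\Phi$ is at most $U2^j$ in absolute value. The Taylor polynomial $\Phi_M$ of degree $M$ therefore satisfies
$$
|\Phi-\Phi_M|\le U2^{-M}\ \text{ on }[0,1/4],\qquad |\Phi_M|\le U2^{M+1}\ \text{ on }[0,1].
$$
The event $\chi>1/4$ implies $\gamma^2>8\nu M$, which has $\phi_\nu$-probability at most $2e^{-4M}$. Also, $\int h_{\mathbf c}^4\phi_\nu\le e^{Ck}$. Splitting the integral at this event gives
$$
\int(h_{\mathbf c}-\Phi_M\circ\chi)^2\phi_\nu\le U^24^{-M}+16U^24^Me^{-4M}+e^{Ck-2M}\le e^{C\sqrt\ell\,k}\,4^{-\ell k}. \tag{13}
$$

Put $\psi_{\mathbf c}=(\Phi_M\circ\chi)\phi_\nu$, which is linear in $\mathbf c$. Since $(1-\chi)^j\phi_\nu=(\nu^{(j)}/\nu)^{1/2}\phi_{\nu^{(j)}}$, it is a signed mixture on the grid (3). For unit $\mathbf c$, it has $|\psi_{\mathbf c}|_1\le U4^{M+1}$.

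Jensen's inequality and the bound $\phi_{\nu_0+t}\le\sqrt{\nu/\nu_0}\,\phi_{\nu+t}$ give $\mathcal E_\pm(h\phi_\nu)\le C\int h^2\phi_\nu$. Write $E=\mathcal E_-(h_{\mathbf c}\phi_\nu)$. By (12) and (13), we can fix $\ell$, independently of $k$, so that
$$
\mathcal E_\pm(\psi_{\mathbf c}-h_{\mathbf c}\phi_\nu)\le E/(64B^6).
$$
The triangle inequality for the seminorms $\mathcal E_\pm^{1/2}$ gives $\mathcal E_-(\psi_{\mathbf c})\ge E/2$ and $\mathcal E_+(\psi_{\mathbf c})\le E/(16B^6)$. By (7), $Q_{\bar g}(\psi_{\mathbf c})\le-E/(4B^3)$.

Treat the second family in the same way, with a common $\ell$. We obtain two $k$-dimensional spaces $\mathcal U_\pm$ of signed mixtures on the grid (3) such that
$$
\pm Q_{\bar g}(\psi)\ge e^{-Ck}|\psi|_1^2\qquad(\psi\in\mathcal U_\pm). \tag{14}
$$

**Step 4: Normal form.** Take $k=2D+2$. Choose a $D$-dimensional subspace $\mathcal V_+\subset\mathcal U_+$ on which both the total mass and the derivative of $R$ at $\bar g$ vanish. Choose a $D$-dimensional subspace $\mathcal V_-\subset\mathcal U_-$ that satisfies the same two constraints and is $Q_{\bar g}$-orthogonal to $\mathcal V_+$. This imposes at most $D+2$ linear conditions, so it is possible.

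Orthogonal bases of these spaces give an injective linear map with
$$
Q_{\bar g}(\psi(z))=2(\|z_+\|^2-\|z_-\|^2).
$$
By (14), $|\psi(z)|_1\le e^{CD}\|z\|$.

If $\psi$ has mass zero and $|\psi|_1\le1/(6M)$, then $\bar g+\psi$ has nonnegative weights, with weight at least $1/3$ on $\phi_\nu$. It therefore lies in $\mathcal B(\nu)$. Moreover, $|P_t\psi/P_t\bar g|\le3|\psi|_1\le1/2$. Expanding the logarithm in (5) to second order leaves a remainder of at most $C|\psi|_1^3$.

This proves (4) for large $C_1$. We also take $C_1$ so large that $e^{-C_1D}\le1/(12M)$, which leaves room to round the weights later. ∎

### 6.3 Proof of Theorem 2

We use Mehler's formula: $\mathbb E\{H_j(Z_1)\mid Z_2\}=\rho^jH_j(Z_2)$ for jointly normal standard variables with correlation $\rho$.

**Step 1: Approximate convexity.** Let $\psi$ be a difference of two members of $\mathcal B(\nu)$. We claim that
$$
Q_g(\psi)\ge-2A\|\Pi_J\psi\|^2-\varepsilon, \tag{15}
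$$
with $A$ constant and $J\le C\log(1/\varepsilon)$. If $\Gamma<1$, this follows from (10) with $J$ constant. Otherwise $\Delta>0$, so $\phi_{\nu_0+t}\le C\phi_{\nu+t}$. Mehler's formula then gives, for $t\ge t_0$,
$$
\mathcal E_t(\psi)\le C\sum_{j\ge1}(\nu r_t)^j\Big(\int H_j(\gamma/\sqrt\nu)\,\psi\Big)^2\le C\|\Pi_J\psi\|^2+CB^2(\nu r_{t_0})^J .
$$
Since $\nu r_{t_0}<1$, (15) follows from (7).

**Step 2: Estimation.** Put $\rho_t=\nu_0/(\nu_0+t)$ and $a_j=\int H_j(\gamma/\sqrt{\nu_0})\,g_0$. Then $\sum a_j^2\le B$, and
$$
p_t(x)=\phi_{\nu_0+t}(x)\sum_{j\ge0}a_j\rho_t^{j/2}H_j(x/\sqrt{\nu_0+t}).
$$
The average of $\rho_{s_i}^{-j/2}H_j(X_i/\sqrt{\nu_0+s_i})$ over the donors is unbiased for $a_j$. Its variance is at most $B\rho_{t_0}^{-j}/m$. Clip it to $[-B,B]$ to obtain $\hat a_j$, and define $\hat p_t$ from the terms with $j\le k=\lceil C\log n\rceil$. By Cauchy–Schwarz,
$$
\sup_{t\ge t_0}\|\hat p_t-p_t\|_1^2\le\sum_{j\le k}(\hat a_j-a_j)^2\rho_{t_0}^j+B\rho_{t_0}^k .
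$$
The right side has expectation $O(\log n/m)$.

We need to estimate (5) and its derivative in a direction $g'-g$, which is
$$
-\iint p_t\,(P_tg'/P_tg-1)\,dx\,\mu(dt).
$$
In both expressions the factor multiplying $p_t$ is bounded by $B^2$.

Both inner integrals are also uniformly Lipschitz in $t$ on compact subsets of $[t_0,\infty)$. Indeed, for $g$ in $\mathcal B(\nu)$ or $\mathcal B(\nu_0)$, the posterior density is within a factor $B^2$ of a normal posterior density, so $|\partial_t\log(g*\phi_t)(x)|\le C(1+x^2)$. Replacing $\mu$ by its empirical version therefore costs at most a constant times the sum of two Kolmogorov distances. This has expectation $O(n^{-1/2})$.

Let $\delta$ be the largest estimation error in (5) and its derivative, over $g,g'\in\mathcal B(\nu)$. We have shown that $\mathbb E\delta\le C\sqrt{\log n/m}$. For listed classes, the integrands are explicit smooth functions with Gaussian tails. Quadrature and rounding errors can be kept below $1/n$ in polynomial time, and we include them in $\delta$.

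**Step 3: Optimization.** Let $F_\theta(g)=R(g)+A\|\Pi_Jg-\theta\|^2$. By Bessel's inequality, $\|\Pi_Jg\|\le B$. Thus $F_\theta$ has bounded oscillation, and by (15) its second derivative along any segment in $\mathcal G$ lies in $[-\varepsilon,C]$.

Let $e_l$ be the excess of $F_\theta$ over its minimum on $\mathcal G$ after $l$ steps. The derivative toward a minimizer is at most $-e_l+\varepsilon/2$. The derivative in the chosen direction is larger by at most $2\delta$. Hence
$$
e_{l+1}\le(1-1/n)\,e_l+(\varepsilon/2+2\delta)/n+C/n^2 .
$$
Since $\varepsilon\ge1/n$, the end point $g_\theta$ has excess at most $C(\varepsilon+\delta)$.

Let $g^*$ minimize $R$ over $\mathcal G$. Some grid point has $\|\Pi_Jg^*-\theta\|^2\le\varepsilon$, and for that point
$$
R(g_\theta)\le F_\theta(g_\theta)\le R(g^*)+C(\varepsilon+\delta).
$$
The final comparison by $\hat R$ adds at most $2\delta$. The grid has at most $(C\sqrt{J/\varepsilon})^J$ points, which proves (b). For (a), take $J$ constant and $\varepsilon=1/n$. The class is accessed only through linear minimizations, which proves the last assertion. ∎

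### 6.4 Proof of Theorem 3

Apply Theorem 1(b) with $D=d+1$. Set
$$
\zeta=\tfrac12(2T)^{-2/d},\qquad \lambda=\zeta e^{-2C_1D}/32 .
$$
Identify $y\in\mathbb R^D$, $\|y\|\le2$, with the prior $g_y=\bar g+\psi(0,\lambda y)$. By (4),
$$
\big|R(g_y)-R(\bar g)+\lambda^2\|y\|^2\big|\le\lambda^2\zeta/4 .
$$
For a unit vector $e$, let $\mathcal G_e$ be the convex hull of the unit ball and $(1+\zeta)e$. In this class, every point of the unit ball has regret at least $\lambda^2\zeta$.

Fix the data and the random choices of the selector, and run it on the unit ball with a fixed rule for breaking ties. Its output lies in the ball. Consider its $l$th query $F$ and the answer $y_l$. The optimality condition gives a unit vector $c_l$ and a number $a_l\ge0$ such that
$$
F(y)\ge F(y_l)-a_l(\langle c_l,y\rangle-1)\qquad(\|y\|\le2).
$$
So $y_l$ is also a valid answer for $\mathcal G_e$ whenever $(1+\zeta)\langle c_l,e\rangle\le1$. For $\mathcal G_e$, use the rule that returns the answer for the ball whenever it is valid.

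Now draw $e$ uniformly from the sphere. A cap of angle $\alpha\le\pi/2$ has measure at most $(\sin\alpha)^{D-1}$. Each of the $T$ conditions therefore fails with probability at most $(2\zeta)^{d/2}=1/(2T)$. With probability at least $1/2$, the two runs coincide and the regret is at least $\lambda^2\zeta$. By averaging, the same holds for some fixed $e$. Finally, $d^2\le\log T$ implies $\lambda^2\zeta\ge T^{-C/d}$. ∎

### 6.5 Proof of Theorem 4

**Step 1: From a formula to a vector sum.** Take a 3-CNF formula with $N$ clauses. For each clause with literals $l_1,l_2,l_3$, introduce two binary variables $b_1,b_2$ and the equation
$$
l_1+l_2+l_3+b_1+b_2-3=0 .
$$
This system has at most $5N$ binary variables. It is solvable exactly when the formula is satisfiable.

Split the equations into $d$ groups of size at most $\lceil N/d\rceil$. Within each group, add the left sides with multipliers $1,4,4^2,\dots$. Each left side is an integer of absolute value at most $3$, so such a sum vanishes only if all its terms do.

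Split the variables into $d$ equal blocks, padding if needed, each with $K=2^{\lceil5N/d\rceil}$ assignments. We obtain vectors $V_{ij}\in\mathbb Z^d$, $i\le d$, $j\le K$, such that the block assignments $j_1,\dots,j_d$ solve the system exactly when $\sum_iV_{ij_i}=0$. Their norms are bounded by an integer $S=2^{O(N/d+d)}$ that depends only on $N$ and $d$.

**Step 2: A quadratic program.** Let $o_1,\dots,o_K$ be equally spaced unit vectors in the plane. For a probability vector $\pi=(\pi_{ij})$, write $\pi_i=\sum_j\pi_{ij}$ and put
$$
\Psi(\pi)=\frac1{S^2}\Big\|\sum_{i,j}\pi_{ij}V_{ij}\Big\|^2+\sum_i\Big(\pi_i-\frac1d\Big)^2+\sum_i\Big\{\pi_i^2-\Big\|\sum_j\pi_{ij}o_j\Big\|^2\Big\}.
$$
All terms are nonnegative, and $\min\Psi=0$ if the formula is satisfiable. Moreover, $\Psi(\pi)=\|z_+\|^2-\|z_-\|^2$ at $z=\sum\pi_{ij}z_{ij}$, where
$$
z_{ij}=\big(V_{ij}/S,\ \mathbf e_i-\mathbf 1/d,\ \mathbf e_i\ ;\ \mathbf e_i\otimes o_j\big)\in\mathbb R^{3d}\times\mathbb R^{2d}.
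$$
Here $\mathbf e_i$ is the $i$th coordinate vector of $\mathbb R^d$, and $\|z_{ij}\|\le2$.

Put $\zeta=(4d^2SK)^{-2}$. Suppose $\Psi(\pi)<\zeta$, and let $j_i$ maximize $\pi_{ij}$ in block $i$. We show that $j_1,\dots,j_d$ solve the system.

The second term of $\Psi$ gives $|\pi_i-1/d|\le\sqrt\zeta$, so $\pi_i\ge1/(2d)$. For $j\ne j'$ we have $1-\langle o_j,o_{j'}\rangle\ge8/K^2$. The $i$th summand of the third term is therefore at least $8K^{-2}\pi_i(\pi_i-\pi_{ij_i})$, and so $\pi_i-\pi_{ij_i}\le dK^2\zeta/4$.

Let $\pi^*$ put mass $1/d$ on each $(i,j_i)$. Then $\|\pi-\pi^*\|_1\le d\sqrt\zeta+d^2K^2\zeta/2$, and
$$
\Big\|\sum_iV_{ij_i}\Big\|\le dS\big(\sqrt\zeta+\|\pi-\pi^*\|_1\big)\le\frac1{2K}+\frac1{32dS}<1 .
$$
The sum is an integer vector, so it is zero.

**Step 3: The class.** Apply Theorem 1(b) with $D=3d$, padding the negative coordinates with zeros. Put $\lambda=\zeta e^{-2C_1D}/64$ and list the priors
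$$
g_{ij}=\bar g+\psi(\lambda z_{ij}).
$$
On their convex hull, the error in (4) is at most $\lambda^2\zeta/8$.

Round the points $z_{ij}$ and the matrix of $\lambda\psi$ separately, keeping the column sums of that matrix zero. The class still has dimension at most $5d$. By (5), $R$ is Lipschitz in $|\cdot|_1$. So $O(N/d+d)$ bits per entry suffice to keep the priors in $\mathcal B(\nu)$, with nonnegative weights, and to ensure
$$
\Big|R\Big(\sum\pi_{ij}g_{ij}\Big)-R(\bar g)-\lambda^2\Psi(\pi)\Big|\le\lambda^2\zeta/4 .
$$
For a satisfiable formula, regret below $\lambda^2\zeta/2=2^{-O(N/d+d)}$ thus forces $\Psi(\pi)<\zeta$. Step 2 then recovers a satisfying assignment.

The rounded matrix and the vectors $o_j$ do not depend on the formula, so they can be built into a circuit. A circuit of size $2^{O(N/d+d)}$ then produces the list from the formula.

**Step 4: The contradiction.** Suppose that, for all large $n$ and all listed classes of dimension at most $5d_n$, a selector has regret below $T_n^{-C/d_n}$ with probability above $1/2$.

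Fix a small $c_1>0$. Given a large $N$, let $n$ be the largest integer with $T_n\le2^{c_1N}$, and put $d=d_n$. Since $T_{n+1}\le T_n^2$, we have $N\asymp\log T_n$. Since $d^2\le\log T_n$, we also have $2^{O(N/d+d)}=T_n^{O(1/d)}$. For large $C$, the list and the circuit producing it therefore have size at most $T_n^{C/d}\le n$, and $T_n^{-C/d}\le\lambda^2\zeta/2$.

We remove the randomness by the argument of Adleman (1978). The law of the data and of the selector's coins does not depend on the formula. There are fewer than $2^{N^2}$ formulas with $N$ clauses on $3N$ variables. By a union bound, there are $N^2$ fixed outcomes such that, for every formula, the selector succeeds on at least one.

Build these outcomes into a circuit. For each, run the selector, extract an assignment as in Step 2, and check it. This circuit decides satisfiability and has size $N^{O(1)}T_n^{O(1)}$, with absolute exponents. For small $c_1$, its size is below $2^{c_0N}$ for all large $N$, contradicting ETH. ∎

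### 6.6 Proof of Lemma 1

Each summand of $\mathcal R_n(g)-\mathcal R_n(\phi_\nu)$ is bounded by $2\log B$ in absolute value. It is also $2B$-Lipschitz in $g/\phi_\nu$ for the supremum norm. The donors contribute $O(m/n)$ to the average. The remaining summands are i.i.d. with mean $R(g)-R(\phi_\nu)$.

In that norm, the class has a $1/n$-net of size at most $(3Bn)^d$. Hoeffding's inequality and a union bound give
$$
\sup_{g\in\mathcal G}\big|\mathcal R_n(g)-\mathcal R_n(\phi_\nu)-R(g)+R(\phi_\nu)\big|=O_p\big(n^{-q}+\sqrt{d\log n/n}\big).
$$
The two regrets differ by at most twice this supremum. ∎

## References

Adleman, L. (1978). Two theorems on random polynomial time. *Proc. FOCS*, 75–83.

Ari, C. and Hildebrand, R. (2026). Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L. and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48, 63–105.

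George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* 34, 78–91.

George, E., Mukherjee, G. and Yano, K. (2021). Optimal shrinkage estimation of predictive densities under α-divergences. *Bayesian Anal.* 16, 1139–1155.

Ghosh, S., Ignatiadis, N., Koehler, F. and Lee, A. (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 512–530.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *Proc. ICML*, 427–435.

Knauer, C., König, S. and Werner, D. (2015). Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput. Geom.* 53, 276–295.

Koenker, R. and Mizera, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. *J. Amer. Statist. Assoc.* 109, 674–685.

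Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *Proc. SODA*, 1065–1075.

Polyanskiy, Y. and Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Sarkar, A., Mukherjee, G. and Yano, K. (2026). Empirical Bayes predictive density estimation under covariate shift in large imbalanced linear mixed models. arXiv:2603.27984.

Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Math. Program.* 57, 279–311.

Xu, X. and Zhou, D. (2011). Empirical Bayes predictive densities for high-dimensional normal models. *J. Multivariate Anal.* 102, 1417–1428.

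Zhang, Y. (2026). Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725.
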